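# The price of polynomial time in estimating Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

Tensor methods are attractive for mixture models because they can be computed efficiently. It is natural to ask how much statistical accuracy they give up in exchange, and whether a better algorithm would give up less. Brinda and Chang take up the first question for mixtures of $K\le d$ spherical Gaussians in $\mathbb R^d$. Their inequalities involve eigenvalue gaps and data-dependent quantities, and they leave a risk bound open. This paper answers both questions for estimation of the density. When $K\le d$ and the component means lie in a bounded ball, the best squared Hellinger risk from $n$ observations is, up to factors $n^{o(1)}$,

$$\frac{Kd}{n}\ \text{ among all estimators,}\qquad\qquad \frac{Kd+K^3}{n}\ \text{ among polynomial-time estimators.}$$

The upper bounds are unconditional. They need no separation, linear independence or bound on the weights. The lower bounds are proved for $n\ge K^{13}\vee K^2d$, and the one involving $K^3$ assumes the standard hardness conjecture for tensor PCA. Thus efficient computation costs a factor of $K$ when $d=K$, and is essentially free once $d\ge K^2$.

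Tensor methods for these models descend from Chang [1996], Hsu and Kakade [2013] and Anandkumar et al. [2014]. For fixed $K$, Doss et al. [2023] found the minimax rate $d/n$, and He and Cheng [2026] attained it in a polynomial time whose degree grows with $K$. Building on Liu and Li [2022], Diakonikolas and Kane [2024] estimate the density with time and sample size polynomial in $K$, $d$ and the inverse accuracy, for means in a ball of radius $O(\sqrt{\log K})$. Cost polynomial in $K$ is also the subject of Do and Dao [2026], so what we claim as new is the exact exponent rather than polynomial time itself. For clustering, Even et al. [2024] and Carpentier and Verzelen [2026] prove lower bounds against low-degree polynomials. Ours is a reduction, so it applies to every efficient estimator. Section 1 describes the method, Section 2 bounds its risk, and Section 3 gives the computational lower bound. Proofs are collected after Section 3.

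## 1 A tensor method for the mixture density

For $R\ge1$, let $\mathcal G(K,d,R)$ be the set of laws $P$ of $\mu+Z$, where $Z\sim N(0,I_d)$ and the independent vector $\mu$ takes at most $K$ values, all of norm at most $R$. The class $\mathcal G(\infty,d,R)$ allows any distribution for $\mu$ on that ball. Write $p$ for the density of $P$, $\phi$ for the standard normal density, and $\mathbb E_\mu$ for expectation over $\mu$ alone.

The norm $\|\cdot\|_F$ is the Euclidean norm of a tensor's entries, and $\|\cdot\|$ applied to a matrix is the operator norm. Inner products and transposes involve no complex conjugation. The letters $c$ and $C$ denote absolute positive constants that may change from line to line.

The density is determined by the moment tensors $\Gamma_j:=\mathbb E_\mu\,\mu^{\otimes j}$ through

$$\frac{p(x)}{\phi(x)}=\mathbb E_Z F(x+\mathrm iZ),\qquad F(z):=\mathbb E_\mu e^{\mu'z}=\sum_{j\ge0}\frac{\langle\Gamma_j,z^{\otimes j}\rangle}{j!}.\tag{1}$$

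We estimate them up to order $J$, the least integer with

$$J\ge12R^2\qquad\text{and}\qquad J!\ge n(3R^2)^J.$$

By Stirling's formula, $J=o(\log n)$ whenever $R^2=o(\log n)$. Assume $J<n$ and $K,d\le n$, and put $\sigma_j^2:=3^je^{R^2}j!$.

Replace each observation $X$ by $\xi:=X+\mathrm iZ$, with a fresh standard normal $Z$. Then $\operatorname{Re}\xi^{\otimes j}$ is unbiased for $\Gamma_j$. Split the data into $J+1$ batches of size $m:=\lfloor n/(J+1)\rfloor$.

The first $J$ batches are used to choose subspaces $V_s\subseteq E_s\subseteq(\mathbb R^d)^{\otimes s}$, where

$$E_1:=\mathbb R^d,\qquad E_s:=V_{s-1}\otimes V_1\quad(s\ge2).$$

Given $E_s$, let $y_s(z)$ be the projection of $z^{\otimes s}$ onto it, and define

$$\Psi_s:=\mathbb E_\mu\, y_s(\mu)y_s(\mu)'.$$

For each $\xi$ in batch $s$, form the symmetric matrix $\operatorname{Re}y_s(\xi)y_s(\xi)'$ and clip its eigenvalues at $\pm\sigma_{2s}\sqrt{m\dim E_s}$. Average these matrices to get $\widehat\Psi_s$. Let $V_s$ be the span of its $K\wedge\dim E_s$ leading eigenvectors. Nested subspaces of this kind are due to Liu and Li [2022] and Diakonikolas and Kane [2024].

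Projecting $\Gamma_j$ onto $V_j$ is not accurate enough, since an eigenvalue lost in noise of order $n^{-1/2}$ corresponds to a discarded vector of length $n^{-1/4}$. We therefore restore every term that is linear in the discarded parts. Let $D_s$ be the orthogonal complement of $V_s$ in $E_s$. Write $v_s(z)$ and $\delta_s(z)$ for the projections of $z^{\otimes s}$ onto $V_s$ and $D_s$, with $v_0:=1$. Then

$$z=v_1+\delta_1,\qquad v_{s-1}\otimes v_1=v_s+\delta_s\quad(s\ge2).\tag{2}$$

Define

$$G_j(z):=v_j(z)+j\,\delta_1(z)\otimes v_{j-1}(z)+\sum_{s=2}^j\delta_s(z)\otimes v_{j-s}(z).\tag{3}$$

This resembles projection onto a tangent space of the tensor-train manifold [Holtz et al., 2012]. Each summand is a multiple of the projection of $z^{\otimes j}$ onto a subspace of dimension at most

$$M:=Kd+K^2(K\wedge d).$$

Let $\widehat\Gamma_j$ be the average of $\operatorname{Re}G_j(\xi)$ over the last batch. With fresh standard normal vectors $Z_1,\dots,Z_n$, imitate (1):

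$$\widehat F(z):=1+\sum_{j=1}^J\frac{\langle\widehat\Gamma_j,z^{\otimes j}\rangle}{j!},\qquad \hat p(x):=\phi(x)\Big[\frac1n\sum_{l=1}^n\operatorname{Re}\widehat F(x+\mathrm iZ_l)\Big]_+.$$

No large tensor is ever stored. In orthonormal coordinates, (2) yields all the $v_s(z)$ and $\delta_s(z)$ in $O(JM)$ operations. Each summand of $\widehat\Gamma_j$ is kept in these coordinates and is paired with $z^{\otimes j}$ through them. The clipped matrices have rank at most two. Fitting therefore takes $O(n(J^2M+d^2+K^4)+d^3+JK^6)$ operations, and evaluating $\hat p$ takes $O(nJ^2M)$.[^1]

[^1]: Throughout, real arithmetic, elementary functions and Gaussian draws have unit cost, and spectral decompositions have cubic cost.

## 2 Statistical loss of the method

For a nonnegative function $\hat p$, we use the losses

$$h^2(\hat p,p):=\int(\sqrt{\hat p}-\sqrt p)^2\ \le\ \chi^2(\hat p,p):=\int\frac{(\hat p-p)^2}{p}.$$

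Rescaling $\hat p$ to integrate to one at most doubles $h$.

The first lemma says that everything omitted from (3) contains two discarded parts.

**Lemma 2.1.** *The tensor $\mu^{\otimes j}-G_j(\mu)$ has the same symmetrization as a sum of at most $2j^2$ terms $\delta_s(\mu)\otimes\delta_t(\mu)\otimes w(\mu)$. In each term, $w(\mu)$ is a tensor product of $j-s-t$ factors, each equal to $\mu$ or $v_1(\mu)$. The list of terms depends only on $j$.*

Such terms are controlled by the matrices $\Delta_s:=\mathbb E_\mu\,\delta_s(\mu)\delta_s(\mu)'$. It matters that Frobenius norms appear here, because traces would lose a factor of $K$ in the risk.

**Lemma 2.2.** *For every term in Lemma 2.1,*

$$\|\mathbb E_\mu\,\delta_s\otimes\delta_t\otimes w\|_F^2\le R^{2(j-s-t)}\|\Delta_s\|_F\|\Delta_t\|_F.$$

Let $r:=M/n$ if $P\in\mathcal G(K,d,R)$, and let $r:=M/n+1/K$ for any other $P\in\mathcal G(\infty,d,R)$. No eigenvalue gap is needed to bound $\Delta_s$.

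**Lemma 2.3.** *For $1\le s\le J$, we have $\mathbb E\|\Delta_s\|_F^2\le C^J(s!)^2\,r$.*

These lemmas show that the squared bias has the same order as the variance.

**Theorem 2.4.** *For every $P\in\mathcal G(K,d,R)$, the estimator of Section 1 satisfies*

$$\mathbb E\,\chi^2(\hat p,p)\le C^J\,\frac{Kd+K^2(K\wedge d)}{n}.$$

*For $P\in\mathcal G(\infty,d,R)$, the same bound holds with $C^J/K$ added. If $R^2=o(\log n)$, then $C^J=n^{o(1)}$.*

The second statement has the form of the approximation and estimation trade-offs that Li and Barron [1999] and Brinda [2018] study for likelihood methods. Optimizing $K$ gives a polynomial-time estimator with risk

$$n^{o(1)}\big[(d/n)^{1/2}+n^{-1/4}\wedge(d/n)^{1/3}\big]$$

for every mixing distribution on the ball.

With unlimited computation one can do better on $\mathcal G(K,d,R)$. A parameter grid gives a Hellinger $1/n$-net of log-cardinality $O(Kd\log(nR))$. Selecting from it by pairwise tests [Birgé, 1983] has squared Hellinger risk $O(Kd\log(nR)/n)$. This is sharp up to the logarithm, even in the unit ball.

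**Lemma 2.5.** *If $2\le K\le d$ and $n\ge K^2d$, then every estimator has $\sup_{P\in\mathcal G(K,d,1)}\mathbb E\,h^2(\hat p,p)\ge cKd/n$.*

It remains to decide whether the term $K^3/n$ is a defect of our method.

## 3 Statistical loss of any polynomial-time method

A *polynomial-time estimator* is a randomized algorithm that runs in time polynomial in $(n,d,K)$ and outputs a program that evaluates a nonnegative function $\hat p$ in polynomial time. This includes our method and every efficient procedure that outputs a Gaussian mixture.

Let $W\in(\mathbb R^k)^{\otimes4}$ have independent standard normal entries, and let $u$ be independent of $W$ and uniform on the unit sphere.

**Tensor PCA conjecture.** *For every $\epsilon>0$, no randomized polynomial-time test distinguishes $T=W$ from $T=k^{1-\epsilon}u^{\otimes4}+W$ with both error probabilities tending to zero as $k\to\infty$.*

The model is due to Richard and Montanari [2014]. The conjecture is supported by sum-of-squares lower bounds [Hopkins et al., 2017], low-degree lower bounds [Kunisky et al., 2019] and reductions from a hypergraph version of planted clique [Brennan and Bresler, 2020].

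We place $k$ such spikes in the fourth moment of a mixture. Their second moment would reveal them, so we cancel it. Matching low moments is a familiar source of hardness [Diakonikolas et al., 2017]. Here the cancelling components have much larger weights and much shorter means than the spikes, which makes their own higher moments invisible.

Call unit vectors $u_1,\dots,u_k\in\mathbb R^k$ *regular* if $\|\sum_lu_lu_l'\|\le5$ and the Gram matrix of the tensors $u_l^{\otimes4}$ has norm at most 2. Put $S:=\sum_lu_l^{\otimes4}$. Let $H_j(x):=\mathbb E_Z(x+\mathrm iZ)^{\otimes j}$ be the Hermite tensors, and let $\psi:=H_4/\sqrt{24}$. For functions, $\|\cdot\|_t$ is the $L^t(\phi)$ norm.

**Lemma 3.1.** *Let $u_1,\dots,u_k$ be regular and $0<\alpha\le1/4$. Define*

$$f_0(x):=\frac{5\alpha^2}{2k}(\|x\|^2-k),\qquad\theta:=\frac{\alpha^3}{\sqrt{24}\,k}S,\qquad f:=f_0+\langle\theta,\psi\rangle.$$

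*Then $\|f\|_2\le C\alpha^2/\sqrt k$, and some $P\in\mathcal G(4k,k,1)$ satisfies*

$$p\ge e^{-1/2}\phi\qquad\text{and}\qquad\|p/\phi-1-f\|_2\le C\alpha^4/\sqrt k.$$

Next we turn one noisy tensor into $n$ observations, losing only a constant factor of signal. The device is to draw pairs of standard normal points and let the tensor choose one point from each pair. Its Gaussian step is related to the dense Bernoulli rotations of Brennan and Bresler [2020].

**Lemma 3.2.** *In the notation of Lemma 3.1, there is a polynomial-time randomized algorithm that is given only $\alpha$, $n$ and $Y:=\theta+W/\sqrt{5n}$, and outputs $n$ points of $\mathbb R^k$. Their joint law is within total variation $Ck^8/n$ of an i.i.d. sample from a density $q$ with*

$$\|q/\phi-1-f\|_2\le8\|f\|_6^3.$$

An accurate density estimate must then locate most of the $k$ spikes. We can supply $k-1$ of them ourselves, and the estimator cannot tell which one is unknown to us.

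**Theorem 3.3.** *Let $d\ge K$ and $n\ge K^{13}$ be polynomially bounded, efficiently computable functions of $K$, and let $0<\gamma<1$. If a polynomial-time estimator satisfies*

$$\sup_{P\in\mathcal G(K,d,1)}\mathbb E\,h^2(\hat p,p)\le\frac{K^{3-\gamma}}n$$

*for all large $K$, then the tensor PCA conjecture is false.*

Combining the upper and lower bounds determines both exponents.

**Corollary 3.4.** *Fix $a\ge1$ and $b>13\vee(a+2)$. Let $d=\lceil K^a\rceil$, $n=\lceil K^b\rceil$ and $1\le R=o(\sqrt{\log n})$. The minimax squared Hellinger risk over $\mathcal G(K,d,R)$ is $K^{1+a+o(1)}/n$. The estimator of Section 1 has risk at most $K^{\max(1+a,\,3)+o(1)}/n$. Under the tensor PCA conjecture, no polynomial-time estimator achieves a smaller exponent.*

Several regimes remain open. The lower bound is not matched to Theorem 2.4 for $K\gg d$ or for $n<K^{13}$, and its hard instances have unequal weights. We also do not determine the exponent for radii of order $\sqrt{\log n}$ or larger.

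## Proofs

We use three standard facts.

- If $B_1,\dots,B_m$ are independent, centered, symmetric $N\times N$ matrices with $\|B_i\|\le\tau$, then $(\mathbb E\|\sum_iB_i\|^2)^{1/2}\le C\log(2N)\,(\|\sum_i\mathbb EB_i^2\|^{1/2}+\tau)$ [Tropp, 2016].
- A polynomial $f$ of degree $j$ has $\|f\|_t\le(t-1)^{j/2}\|f\|_2$ for $t\ge2$. For symmetric $A$, we have $\|\langle A,H_j\rangle\|_2^2=j!\|A\|_F^2$, and different orders $j$ are orthogonal [Janson, 1997].
- If distributions indexed by an $N$-dimensional hypercube have all neighbors within total variation $1/2$, then every estimator of the index has worst-case expected Hamming error at least $N/4$ [Tsybakov, 2009, Thm 2.12].

We begin with two lemmas about Gaussian moments.

**Lemma 3.5.** *Let $\xi=x+Z_1+\mathrm iZ_2$, where $\|x\|\le R$ and $Z_1,Z_2$ are independent standard normal vectors. For any real tensor $A$ of order $j$,*

$$\mathbb E\langle A,\xi^{\otimes j}\rangle=\langle A,x^{\otimes j}\rangle,\qquad\mathbb E|\langle A,\xi^{\otimes j}\rangle|^2\le\sigma_j^2\|\operatorname{Sym}A\|_F^2\le\sigma_j^2\|A\|_F^2.$$

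*Proof.* We may take $A$ symmetric. The coordinates of $\zeta:=Z_1+\mathrm iZ_2$ are independent and rotation invariant in $\mathbb C$, with $\mathbb E|\zeta_1|^{2l}=2^ll!$. Distinct monomials in $\zeta$ are therefore orthogonal, and $\mathbb E|\langle B,\zeta^{\otimes l}\rangle|^2=2^ll!\|B\|_F^2$ for symmetric $B$.

Expand $(x+\zeta)^{\otimes j}$. The constant term gives the mean. The second moment is at most $\|A\|_F^2$ times

$$\sum_l\binom jl^2R^{2l}\,2^{j-l}(j-l)!=j!\sum_l\binom jl2^{j-l}\frac{R^{2l}}{l!}\le j!\,3^je^{R^2}.\qquad\square$$

**Lemma 3.6.** *Let $P\in\mathcal G(\infty,d,R)$ have mean $\bar\mu$, and let $X^*\sim N(-\bar\mu,I_d)$. Every nonnegative $\tilde p$ satisfies*

$$\chi^2(\tilde p,p)\le e^{R^2}\,\mathbb E\Big[\Big(\frac{\tilde p-p}{\phi}\Big)^2(X^*)\Big].$$

*If $\tilde p$ is itself a density in $\mathcal G(\infty,d,R)$, with moment tensors $\tilde\Gamma_j$, then*

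$$\chi(\tilde p,p)\le e^{R^2/2}\sum_j\sigma_j\|\tilde\Gamma_j-\Gamma_j\|_F/j!.$$

*Proof.* Jensen's inequality gives $p(x)/\phi(x)\ge e^{\bar\mu'x-R^2/2}$. Hence $\phi(x)^2/p(x)\le e^{R^2}\phi(x+\bar\mu)$, which is the first claim. For the second, substitute (1), then apply Jensen's inequality, Minkowski's inequality and Lemma 3.5. □

*Proof of Lemma 2.1.* Write $v:=v_1(\mu)$. Telescoping (2) gives, for $l\ge0$,

$$\mu^{\otimes l}=v^{\otimes l}+\sum_{i=1}^lv^{\otimes(i-1)}\otimes\delta_1\otimes\mu^{\otimes(l-i)},\qquad v^{\otimes l}=v_l+\sum_{s=2}^l\delta_s\otimes v^{\otimes(l-s)}.$$

Apply the first identity to $\mu^{\otimes j}$, and again to each trailing power of $\mu$. Up to the order of factors, the result is $v^{\otimes j}+j\,\delta_1\otimes v^{\otimes(j-1)}$ plus $\binom j2$ terms of the required form.

By the second identity, $j\,\delta_1\otimes v^{\otimes(j-1)}$ is $j\,\delta_1\otimes v_{j-1}$ plus at most $j^2$ such terms, counted with multiplicity. Applying it twice shows that $v^{\otimes j}$ is $v_j+\sum_{s\ge2}\delta_s\otimes v_{j-s}$ plus at most $\binom j2$ such terms. □

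*Proof of Lemma 2.2.* Let $\tilde\mu$ be an independent copy of $\mu$. The left side equals

$$\mathbb E_{\mu,\tilde\mu}\,\langle\delta_s(\mu),\delta_s(\tilde\mu)\rangle\,\langle\delta_t(\mu),\delta_t(\tilde\mu)\rangle\,\langle w(\mu),w(\tilde\mu)\rangle.$$

The last factor has absolute value at most $R^{2(j-s-t)}$. Apply Cauchy–Schwarz to the other two, noting that $\mathbb E_{\mu,\tilde\mu}\langle\delta_s(\mu),\delta_s(\tilde\mu)\rangle^2=\|\Delta_s\|_F^2$. □

*Proof of Lemma 2.3.* Condition on the earlier batches, so that $E_s$ is fixed. Let $B:=\operatorname{Re}y_s(\xi)y_s(\xi)'$ and $\nu:=\sigma_{2s}^2\dim E_s$. For unit vectors $e,e^*\in E_s$, we have $e'Be^*=\operatorname{Re}\langle e\otimes e^*,\xi^{\otimes2s}\rangle$. Lemma 3.5 gives $\mathbb EB=\Psi_s$. Summing its second-moment bound over $e^*$ in an orthonormal basis gives $\|\mathbb EB^2\|\le\nu$.

Let $\tilde B$ be $B$ clipped at $\tau=\sqrt{m\nu}$. Then $\tilde B^2\preceq B^2$ and $\pm(B-\tilde B)\preceq B^2/\tau$, so clipping causes a bias of at most $\sqrt{\nu/m}$ in operator norm. By the matrix inequality quoted above, $\eta:=\|\widehat\Psi_s-\Psi_s\|$ satisfies

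$$\mathbb E\eta^2\le C\log^2(2n)\,\sigma_{2s}^2\dim E_s/m.\tag{4}$$

If $D_s=\{0\}$, there is nothing to prove. Otherwise $\Delta_s$ is the compression of $\Psi_s$ to $D_s$. The compression of $\widehat\Psi_s$ has largest eigenvalue $\lambda_{K+1}(\widehat\Psi_s)$, so Weyl's inequality gives

$$\|\Delta_s\|\le\lambda_{K+1}(\Psi_s)+2\eta.$$

If $\mu$ takes at most $K$ values, both $\Psi_s$ and $\Delta_s$ have rank at most $K$, and $\|\Delta_s\|_F^2\le4K\eta^2$. In general both have trace at most $R^{2s}$, and

$$\|\Delta_s\|_F^2\le R^{2s}(R^{2s}/K+2\eta)\le2R^{4s}/K+K\eta^2.$$

Insert (4), and use

$$K\dim E_s\le M,\qquad\sigma_{2s}^2\le36^se^{R^2}(s!)^2,\qquad R^{2s}\le e^{R^2}s!.$$

The remaining factors are at most $C^J$, because $R^2\le J$, $n/m\le2(J+1)$ and $\log n\le\log J!\le J^2$. □

*Proof of Theorem 2.4.* Fix $1\le j\le J$ and condition on the first $J$ batches. By Lemma 3.5, $\widehat\Gamma_j$ has conditional mean $\mathbb E_\mu G_j(\mu)$. The coefficients in (3) add up to $2j$. Applying Lemma 3.5 to an orthonormal basis of each summand's subspace gives

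$$\mathbb E\|\widehat\Gamma_j-\mathbb E_\mu G_j\|_F^2\le4j^2\sigma_j^2M/m\le C^Jj!\,r.$$

By Lemmas 2.2 and 2.3 and Cauchy–Schwarz, each term in Lemma 2.1 satisfies

$$\mathbb E\|\mathbb E_\mu\,\delta_s\otimes\delta_t\otimes w\|_F^2\le e^{R^2}(j-s-t)!\;C^Js!\,t!\,r\le C^Jj!\,r.$$

Summing with Minkowski's inequality,

$$\mathbb E\|\operatorname{Sym}\widehat\Gamma_j-\Gamma_j\|_F^2\le C^Jj!\,r.\tag{5}$$

Let $\xi^*:=X^*+\mathrm iZ$, with $X^*$ as in Lemma 3.6, independent of everything else. Lemma 3.5 and (5) give

$$\big(\mathbb E|(\widehat F-F)(\xi^*)|^2\big)^{1/2}\le\sum_{j=1}^J\frac{\sigma_j\sqrt{C^Jj!\,r}}{j!}+e^{R^2/2}\sum_{j>J}\sqrt{\frac{(3R^2)^j}{j!}}\le C^J\sqrt r.$$

Indeed, by the choice of $J$, the summand of the second sum is at most $n^{-1/2}$ at $j=J$ and at least halves at each later step.

Taking the positive part in the definition of $\hat p$ only reduces the error. Without it, $(\hat p-p)/\phi$ equals

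$$\frac1n\sum_l\operatorname{Re}(\widehat F-F)(x+\mathrm iZ_l)+\Big[\frac1n\sum_l\operatorname{Re}F(x+\mathrm iZ_l)-\frac{p(x)}{\phi(x)}\Big].$$

At $x=X^*$, the first term has mean square at most $C^Jr$. By (1), the second is conditionally a centered i.i.d. average. Its mean square is at most $\mathbb E|F(\xi^*)|^2/n\le e^{4R^2}/n$. Lemma 3.6 completes the proof. □

*Proof of Lemma 2.5.* Let $k:=\lfloor K/2\rfloor$ and $\beta:=c_0k/\sqrt n$, with $0<c_0\le1$. For $B\in\{\pm\beta\}^{(d-k)\times k}$ with columns $b_l$, let $P_B$ put equal weights on the $2k$ means $\pm(e_l/2,\,b_l)$, where $e_l$ is a standard basis vector of $\mathbb R^k$. These means lie in the unit ball because $n\ge K^2d$.

Changing one entry of $B$ changes $\Gamma_j$ by at most $2j\beta/k$. By Lemma 3.6, neighbors satisfy $\chi^2\le Cc_0^2/n$. For small $c_0$, their $n$-fold products are within total variation $1/2$. So every estimator $\widehat B$ with values in the hypercube has

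$$\max_B\mathbb E\|\widehat B-B\|_F^2\ge c\beta^2kd.$$

For $\|A\|_F=1$, the function $g:=\langle A,H_2\rangle$ has second moment at most $\sigma_2^2$ under each $P_B$, by Lemma 3.5 and Jensen's inequality. Cauchy–Schwarz gives

$$\int g\,(p_B-p_{\tilde B})\le2\sigma_2\,h(p_B,p_{\tilde B}).$$

The left side is the inner product of $A$ with the difference of the two matrices $\Gamma_2$, whose off-diagonal block is $(B-\tilde B)/(2k)$. Thus $h(p_B,p_{\tilde B})\ge c\|B-\tilde B\|_F/k$.

Given $\hat p$, choose $\widehat B$ to minimize $h(\hat p,p_{\widehat B})$. Then $h(p_{\widehat B},p_B)\le2h(\hat p,p_B)$, so the risk is at least $c\beta^2d/k\ge cKd/n$. □

*Proof of Lemma 3.1.* Take a spectral decomposition $5I-\sum_lu_lu_l'=\sum_l\beta_le_le_l'$, so that $0\le\beta_l\le5$. Let $P$ have two groups of components:

- means $\pm\sqrt\alpha\,u_l$, each with weight $\alpha/(2k)$;
- means $\pm\alpha\sqrt{\beta_l/(1-\alpha)}\,e_l$, each with weight $(1-\alpha)/(2k)$.

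Means in the second group have squared norm at most $10\alpha^2\le1$. All odd moments vanish, so Jensen's inequality gives $p\ge e^{-1/2}\phi$.

By (1), $p/\phi=\sum_j\langle\Gamma_j,H_j\rangle/j!$. Since $\Gamma_2=5\alpha^2I/k$, the term $j=2$ is $f_0$. The first group contributes $\alpha^3S/k$ to $\Gamma_4$, which produces $\langle\theta,\psi\rangle$.

Regularity gives $\|S\|_F^2=\sum_{l,i}(u_l'u_i)^4\le2k$. For even $j\ge6$, the first group's contribution to $\Gamma_j$ therefore has norm

$$\frac{\alpha^{1+j/2}}k\Big(\sum_{l,i}(u_l'u_i)^j\Big)^{1/2}\le\frac{\sqrt2\,\alpha^4}{\sqrt k}.$$

For even $j\ge4$, orthogonality of the $e_l$ bounds the second group's contribution by $(10\alpha^2)^{j/2}/\sqrt k\le100\alpha^4/\sqrt k$. Summing the squares with weights $1/j!$ proves the approximation. Finally,

$$\|f\|_2^2=\frac{25\alpha^4}{2k}+\|\theta\|_F^2\le\frac{C\alpha^4}k.\qquad\square$$

*Proof of Lemma 3.2.* Draw independent standard normal points $X_i^+,X_i^-$ for $i\le n$. Let $L$ be the $n\times k^4$ matrix with rows $\psi(X_i^+)-\psi(X_i^-)$, and let $b_i:=f_0(X_i^+)-f_0(X_i^-)$.

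The matrix $\Pi:=\mathbb E\psi(Z)\psi(Z)'$ is the projection onto symmetric tensors, and each entry of $\psi$ has bounded fourth moment. Hence $\mathbb E\|L'L/n-2\Pi\|_F^2\le Ck^8/n$, and $\|L\|^2\le3n$ except with probability $Ck^8/n$. In the exceptional case, output the points $X_i^+$.

Otherwise, with $\kappa:=\sqrt{\pi/2}$, the matrix $I_n-\kappa^2LL'/(5n)$ is positive definite. Draw a centered Gaussian vector $U$ with this covariance, and set

$$g:=\kappa(b+LY)+U.$$

Output $X_i^+$ if $g_i>0$, and $X_i^-$ otherwise.

Given the pairs, the $g_i$ are independent normals with unit variance and means $\kappa(f(X_i^+)-f(X_i^-))$. Consider an ideal procedure that draws $g$ from this conditional law even in the exceptional case. Its output law differs from ours by at most $Ck^8/n$ in total variation. Its outputs are i.i.d. with density

$$q(x)=2\phi(x)\,\mathbb E_Z\Phi\big(\kappa(f(x)-f(Z))\big),$$

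where $\Phi$ is the normal distribution function. Since $|2\Phi(\kappa t)-1-t|\le|t|^3$ and $\mathbb Ef(Z)=0$,

$$|q(x)/\phi(x)-1-f(x)|\le\mathbb E_Z|f(x)-f(Z)|^3.$$

The right side has $L^2(\phi)$ norm at most $(2\|f\|_6)^3$. □

*Proof of Theorem 3.3.* Let $\epsilon:=\gamma/4$. Given a tensor PCA instance $T$ in dimension $k$, take $K:=4k$ and the corresponding $d$ and $n$. Set

$$\lambda:=\frac{k^{1-\epsilon}}{\sqrt2},\qquad\rho:=\frac\lambda{\sqrt{5n}},\qquad\alpha:=(\sqrt{24}\,k\rho)^{1/3},\qquad\omega:=\rho\sqrt k.$$

Then $n\alpha^6=2.4\,k^{4-2\epsilon}$. Since $n\ge k^{13}$,

$$\alpha^2\le Ck^{-3},\qquad\frac{n\alpha^8}k\le Ck^{-2\epsilon},\qquad\omega^2=\frac{k^{3-2\epsilon}}{10n}=\frac{\alpha^6}{24k}.\tag{6}$$

The test has five steps.

1. Draw an independent copy $W^*$ of $W$. Put $T_1:=(T+W^*)/\sqrt2$ and $T_2:=(T-W^*)/\sqrt2$. Their noise tensors are independent and standard.
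2. Draw independent uniform unit vectors $u_2,\dots,u_k$, and put $Y:=(T_1+\lambda\sum_{l\ge2}u_l^{\otimes4})/\sqrt{5n}$.
3. Apply the algorithm of Lemma 3.2 to $Y$. Append $d-k$ independent standard normal coordinates to each point, and run the estimator to get $\hat p$.
4. Regard $f_0$ and $\psi$ as functions of the first $k$ coordinates. Let $\hat g$ be $\hat p/\phi-1-f_0$, clipped at $\pm\omega\log k$. Let $\hat\theta$ be the average of $\hat g(Z)\psi(Z)$ over $k^5$ fresh standard normal points.
5. Put $B:=\hat\theta/\rho-\sum_{l\ge2}u_l^{\otimes4}$. Declare a spike if $\langle T_2,B\rangle>\|B\|_F\log k$.

This takes polynomial time. If there is no spike, $T_2$ is standard normal and independent of $B$, so the error probability tends to zero.

Now suppose there is a spike, and call its direction $u_1$. Given $u_1,\dots,u_k$, the tensor $Y$ has the law required by Lemma 3.2, with $\theta=\rho S$.

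These vectors are regular with probability tending to one. To check the first condition, realize them as the normalized columns of a square standard Gaussian matrix. With probability tending to one, its norm is at most $2.1\sqrt k$ and all its squared column lengths are at least $0.9k$. For the second, the Gram matrix has expected squared Frobenius distance at most $k^2\cdot105/k^4$ from the identity.

Fix regular vectors, and let $P$ be the mixture from Lemma 3.1. By Lemmas 3.1 and 3.2 and $\|f\|_6\le C\|f\|_2$,

$$\chi^2(q,p)\le e^{1/2}\|q/\phi-p/\phi\|_2^2\le C\alpha^8/k.$$

By (6), $n\chi^2(q,p)\to0$. Also $k^8/n\to0$. The estimator's input is therefore within total variation $o(1)$ of an i.i.d. sample from $P$, extended to $\mathbb R^d$. This holds uniformly over regular vectors.

The assumed risk is at most $Ck^{-2\epsilon}\omega^2$, and $\int|\hat p-p|\le h(2+h)$. By Markov's inequality, $\int|\hat p-p|\le k^{-\epsilon/2}\omega$ with probability $1-o(1)$.

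Put $g:=\langle\theta,\psi\rangle$. The approximation error in Lemma 3.1 is at most $C\alpha\omega$, so on this event, for large $k$,

$$\|\hat p/\phi-1-f_0-g\|_1\le2k^{-\epsilon/2}\omega.$$

Let $\bar g$ be $g$ clipped at $\pm\omega\log k$. Since $\|g\|_4\le C\|g\|_2\le C\omega$,

$$\|\hat g-\bar g\|_2^2\le4k^{-\epsilon/2}\omega^2\log k,\qquad\|\bar g-g\|_2^2\le\frac{\|g\|_4^4}{\omega^2\log^2k}\le\frac{C\omega^2}{\log^2k}.$$

Thus $\|\hat g-g\|_2=o(\omega)$. We have $\mathbb E\,g(Z)\psi(Z)=\theta$ and $\mathbb E\psi\psi'\preceq I$, so the mean of $\hat\theta$ given $\hat p$ is within $o(\omega)$ of $\theta$. Its total conditional variance is at most $(\omega\log k)^2k^4/k^5=o(\omega^2)$.

Consequently there is a sequence $\eta_k\to0$ such that the error $\mathcal E:=\hat\theta/\rho-S$ makes the event

$$\Omega:=\{u_1,\dots,u_k\text{ are regular and }\|\mathcal E\|_F^2\le\eta_kk\}$$

have probability tending to one. On $\Omega$, the Gram matrix bound gives

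$$\sum_l\langle\mathcal E,u_l^{\otimes4}\rangle^2\le2\eta_kk.$$

The conditional law of $\mathcal E$ given the vectors depends only on $S$. The joint law and the event $\Omega$ are therefore unchanged by permuting the vectors, and

$$\mathbb E\big[\langle\mathcal E,u_1^{\otimes4}\rangle^2\,\mathbb I_\Omega\big]\le2\eta_k.$$

Since $B=u_1^{\otimes4}+\mathcal E$, with probability tending to one we have both $\langle B,u_1^{\otimes4}\rangle\ge1/2$ and $\|B\|_F\le\sqrt k$. The noise in $T_2$ is independent of $(u_1,B)$. Given such a pair, $\langle T_2,B\rangle/\|B\|_F$ is normal with unit variance and mean at least $\lambda/(2\sqrt k)\ge ck^{1/4}$. So the test declares a spike with probability tending to one, contradicting the conjecture. □

*Proof of Corollary 3.4.* The minimax statement follows from Lemma 2.5 and the net bound preceding it. The upper bound for our estimator is Theorem 2.4. The lower bound for polynomial-time estimators is Lemma 2.5 when $a\ge2$, and Theorem 3.3 when $a<2$. □

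## References

A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15:2773–2832, 2014.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65:181–237, 1983.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. In *Conference on Learning Theory*, 2020.

W. D. Brinda. *Adaptive Estimation with Gaussian Radial Basis Mixtures*. PhD thesis, Yale University, 2018.

W. D. Brinda and J. T. Chang. Performance of the tensor power method for Gaussian mixtures. Manuscript.

A. Carpentier and N. Verzelen. Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023, 2026.

J. T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Mathematical Biosciences*, 137:51–73, 1996.

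I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Foundations of Computer Science*, 2017.

Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51:62–95, 2023.

B. Even, C. Giraud, and N. Verzelen. Computation-information gap in high-dimensional clustering. In *Conference on Learning Theory*, 2024.

H. He and G. Cheng. Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701, 2026.

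S. Holtz, T. Rohwedder, and R. Schneider. On manifolds of tensors of fixed TT-rank. *Numerische Mathematik*, 120:701–731, 2012.

S. B. Hopkins, P. K. Kothari, A. Potechin, P. Raghavendra, T. Schramm, and D. Steurer. The power of sum-of-squares for detecting hidden structures. In *Foundations of Computer Science*, 2017.

D. Hsu and S. M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. In *Innovations in Theoretical Computer Science*, 2013.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

J. Q. Li and A. R. Barron. Mixture density estimation. In *Advances in Neural Information Processing Systems*, 1999.

A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. In *Symposium on Theory of Computing*, 2022.

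E. Richard and A. Montanari. A statistical model for tensor PCA. In *Advances in Neural Information Processing Systems*, 2014.

J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, 2016.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
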